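# Online dynamic unsplittable flows: the trade-off between path changes and congestion

Claude

*Autonomous unpublished manuscript*

## Abstract

In the dynamic unsplittable flow problem, commodities come and go, each one uses a single path, and changing that path is penalized. Long horizons are often solved one time step at a time. For general networks, the best known guarantee in this setting dates from 1994: congestion $O(\log n)$ with $O(\log n)$ reroutings per commodity, where $n$ is the size of the instance. We determine what can be achieved with fewer reroutings. For every fixed non-integer $r>0$, the best congestion attainable with $r$ reroutings per commodity on average is
$$(\log n)^{1+1/\lceil r\rceil+o(1)}.$$
The upper bound is deterministic and needs only shortest path computations. The lower bound holds for randomized algorithms on fixed acyclic graphs with unit demands and capacities. We also obtain congestion $O(\log n)$ with $\log^{\gamma} n$ reroutings for every fixed $\gamma>0$. Finally, on a fixed graph, an algorithm that sees only the current time step can come within a factor $1+\varepsilon$ of the optimal number of path changes for the whole horizon, with congestion $O(\varepsilon^{-1}\log n)$.

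## 1. Introduction

An unsplittable flow sends the demand of each commodity along one path of a capacitated graph. Lamothe et al. (2023) study a dynamic version that arises in satellite constellations. The commodities and the graph evolve, and each path change disrupts the traffic of a user. An operator thus has two conflicting goals, which are to respect the capacities and to keep the paths stable.

Lamothe et al. compare solvers that handle one time step at a time with solvers that see the whole horizon. One of their main metrics is the *path-change ratio*, the number of path changes divided by the number that would be needed with infinite capacities. Their experiments raise two questions:

1. How much congestion must a one-step method accept in order to keep this ratio small?
2. How many path changes does it lose by not seeing the horizon?

We answer both questions for instances in which the paths available to a commodity stay the same during its lifetime. This includes every instance on a fixed graph. We make three contributions.

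- **An algorithm for the whole trade-off.** If $\binom{k+w}{k}$ exceeds about $\log n$, then $(1+\varepsilon)k-1$ reroutings per commodity suffice for congestion $O(w\log n)$, for any fixed $\varepsilon>0$. For example, $0.01$ reroutings give congestion $O(\log^2 n)$, and $1.01$ reroutings give $O(\log^{3/2} n)$.
- **A nearly matching lower bound.** If $\binom{k+w}{k}$ is below about $\log n/\log\log n$, then $(1-\varepsilon)k$ reroutings force congestion $\Omega(w\log n)$. Together, the two bounds show that the exponent of the optimal congestion is a step function of the rerouting budget. It drops at each integer and is constant in between.
- **A comparison with the full horizon.** A second one-step algorithm makes at most $1+\varepsilon$ times as many path changes as the linear relaxation of the path-sequence formulation. Its congestion is $O(\varepsilon^{-1}\log n)$, whatever the length of the horizon.

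Section 2 reviews earlier work. Section 3 defines the problem and states the trade-off. Sections 4 and 5 present and analyze the two algorithms, and Section 6 concludes. The lower bound is proved in Appendix A.

## 2. Related work

Gamvros and Raghavan (2012) introduced the path-sequence formulation for routing with path-change penalties. Lamothe et al. (2023) gave polynomial pricing schemes for it, together with other formulations and several heuristics. Neither work gives a worst-case guarantee for one-step methods.

Such guarantees come from the literature on virtual circuit routing. When commodities never leave, exponential arc prices give congestion $O(\log n)$ without rerouting (Aspnes et al., 1997), and this is optimal (Azar et al., 1995). When they may leave, forbidding reroutings forces polynomial congestion (Azar et al., 1994). The closest work to ours is that of Awerbuch, Azar, Plotkin and Waarts (2001), first published in 1994 and reanalyzed by Even and Medina (2013). They reroute a commodity whenever its price can be halved, which gives congestion $O(\log|V|)$ with $O(\log|V|)$ reroutings of each commodity. To our knowledge, no algorithm for directed networks was known to reach logarithmic congestion with fewer reroutings, or polylogarithmic congestion with a constant number. Unlike theirs, our rerouting bounds are averages over the commodities, and our parameter $n$ also counts the simultaneously active commodities.

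More is known in special cases. Phillips and Westbrook (1993) and Westbrook (2000) treat restricted assignment. Gupta et al. (2014) and Krishnaswamy et al. (2023) obtain small ratios for load balancing without departures. The latter also show that, with departures, a ratio $\alpha$ requires $n^{\Omega(1/\alpha)}$ reassignments per job, a bound that says nothing beyond $\alpha=\Theta(\log n)$. In fixed undirected graphs, oblivious routing gives logarithmic congestion for splittable flows with no rerouting (Räcke, 2008).

Bhattacharya et al. (2023) compare the number of changes with that of an offline solution. They violate packing constraints by a factor of only $1+\varepsilon$, but their competitive ratio is logarithmic in the number of choices of a commodity, here its number of paths. Feldman et al. (2026) give rounding schemes for this framework, one of which uses levels that are periodically rebuilt. Section 5 addresses the opposite regime, with ratio $1+\varepsilon$ and logarithmic congestion.

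We use several known ideas. Accepting a commodity when its price is below a threshold goes back to Awerbuch, Azar and Plotkin (1993). Our tree is modeled on the binomial transform of Bentley and Saxe (1980), although our binomial coefficient is compared with the *logarithm* of the number of items. The lower bound uses nested sets in the manner of Azar et al. (1995), and a labeling by vectors in convex position in the manner of Hesse (2003) and Chuzhoy et al. (2007).

## 3. The online problem and its trade-off

### 3.1. Notations

Logarithms are in base 2 unless stated otherwise, and $[x]=\{1,\dots,x\}$. An instance is described as follows.

- $G=(V,E,(E_t))$ is a directed or undirected dynamic graph, where $E_t\subseteq E$ is the set of arcs available at step $t$. Arc $e$ has capacity $c_e$, and $m=|E|$.
- Each commodity $j$ has an origin, a destination and a demand $d_j$, and is *active* during an interval of steps. A user whose origin or destination changes is represented by one commodity that leaves and another that arrives.
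- A path of $(V,E_t)$ is *usable* by $j$ if it joins its origin to its destination and all its arcs have capacity at least $d_j$. The *load vector* $a_{jp}\in[0,1]^E$ of a usable path $p$ equals $d_j/c_e$ on the arcs of $p$ and $0$ elsewhere.
- At most $K$ commodities are active at any step. The *size* of the instance is $n=m+K$.

A solution gives each active commodity one usable path at each step. Its *congestion* is the largest total load of an arc at any step. A *rerouting* occurs when a commodity uses different paths at two consecutive steps. We write $A$ for the total number of commodities and $R$ for the total number of reroutings. A solution sets up $A+R$ paths, of which $A$ are unavoidable, so $1+R/A$ plays the role of the path-change ratio.

An *online* algorithm knows $V$, $E$, the capacities and $K$, and starts with an empty network. At step $t$ it learns $E_t$ and the departures and arrivals, and then chooses the paths for that step.

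An instance is *feasible* if, at each step, the active commodities can be routed within the capacities, possibly split among their usable paths. This is the usual normalization, under which the congestion of an algorithm is its competitive ratio. An instance is *steady* if the set of usable paths of each commodity does not change while it is active. Every instance on a *fixed graph*, where $E_t=E$ for all $t$, is steady.

### 3.2. Statement of the trade-off

**Theorem 1.** *Let $\varepsilon\in(0,1]$ and $H=\lceil\log(8K/\varepsilon)\rceil$. Let $k,w$ be positive integers with $\binom{k+w}{k}>H$. There is a deterministic online algorithm which, on every feasible steady instance, achieves*
$$R\le\big((1+\varepsilon)k-1\big)A\qquad\text{and}\qquad \text{congestion}\le \frac{8w}{\varepsilon}\,(\log m+6H).$$
*It makes a polynomial number of shortest path computations.*

**Theorem 2.** *For every $\varepsilon\in(0,1)$ there is $c>0$ such that the following holds for all large $n$ and all positive integers $k,w$ with*
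$$\binom{k+w}{k}\le \frac{c\log n}{\log\log n}.$$
*There is a distribution over feasible steady instances of size at most $n$, all with the same $A$, on which every online algorithm with $\mathbb E[R]\le(1-\varepsilon)kA$ has expected congestion at least $c\,w\log n$. On a fixed graph, the same holds with the bound $c\,(w/k)\log n$.*

*In both cases the graphs are directed and acyclic, and all demands and capacities equal one. The algorithm may be randomized and may know all arrival and departure times in advance.*

Theorem 1 is proved in Section 4 and Theorem 2 in Appendix A. Let $C(n,r)$ be the smallest expected congestion that an online algorithm with $\mathbb E[R]\le rA$ can guarantee on feasible steady instances of size at most $n$.

**Corollary 3.**

*(a) For fixed non-integer $r>0$ and $k=\lceil r\rceil$,*
$$\Omega\!\left(\frac{(\log n)^{1+1/k}}{(\log\log n)^{1/k}}\right)\le C(n,r)\le O\!\left((\log n)^{1+1/k}\right).$$
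*The lower bound already holds on fixed graphs.*

*(b) For every fixed $\gamma>0$, we have $C(n,\log^\gamma n)=O(\log n)$.*

*(c) For every fixed $\beta>0$ there is $\gamma>0$ such that $C(n,\log^\gamma n)>\beta\log n$ for large $n$. On fixed graphs, congestion $\beta\log n$ requires $r=\Omega(\log\log n)$.*

*Proof.* We use $(w/k)^k<\binom{k+w}{k}\le(w+1)^k$, and the same inequalities with $k$ and $w$ exchanged.

For (a), choose $\varepsilon$ with $(1+\varepsilon)k-1\le r\le(1-\varepsilon)k$. Apply Theorem 1 with $w=\lceil kH^{1/k}\rceil$, and Theorem 2 with $w=\lfloor(c\log n/\log\log n)^{1/k}\rfloor-1$.

For (b), apply Theorem 1 with $\varepsilon=1$, $w=\lceil2/\gamma\rceil$ and $k=\lceil wH^{1/w}\rceil$.

For (c), apply Theorem 2 with $\varepsilon=1/2$, $w=\lfloor\beta/c\rfloor+1$, $\gamma=1/(2w)$ and $k=\lceil2\log^\gamma n\rceil$. On fixed graphs, take $w=k(\lfloor\beta/c\rfloor+1)$ with $k$ a small multiple of $\log\log n$, and use $\binom{k+w}{k}\le2^{k+w}$. ∎

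### 3.3. Pricing the paths

Both algorithms use the parameter $\delta=\varepsilon/8$. For a vector $y$ of positive arc weights, let $|y|=\sum_e y_e$. The *price* of commodity $j$ is
$$\pi_j(y)=\min_{p\text{ usable}}\ \langle y,a_{jp}\rangle ,$$
which takes one shortest path computation. *Charging* $y$ with a path $p$ of $j$ means multiplying each $y_e$ by $1+\delta a_{jp}(e)$.

**Lemma 4.**

*(a) The price $\pi_j(y)$ is nondecreasing in $y$. Charging $y$ with a cheapest path of $j$ increases $|y|$ by $\delta\pi_j(y)$.*

*(b) If the commodities of a set $J$ are active at the same step of a feasible instance, then $\sum_{j\in J}\pi_j(y)\le|y|$.*

*(c) If $y$ is obtained from the all-ones vector by charges, then the charged paths put a total load of at most $\delta^{-1}\log y_e$ on arc $e$.*

*Proof.* Part (a) is immediate. For (b), let $a_j^*$ be the load vector of $j$ in a routing within the capacities. It is a convex combination of the vectors $a_{jp}$, so $\pi_j(y)\le\langle y,a_j^*\rangle$. Moreover $\sum_j a_j^*(e)\le1$ for every $e$. Part (c) follows from $1+x\ge2^x$ on $[0,1]$. ∎

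## 4. A routing scheme with few path changes

We store the commodities in buckets of geometrically increasing sizes, arranged in a tree of depth $k$. A commodity is typically rerouted only when it moves one level down the tree. Each bucket has one of $w$ colors. Buckets of the same color build on each other's weights, so that a whole color contributes only logarithmic congestion.

### 4.1. The tree of buckets

Decreasing $k$ or $w$ only strengthens Theorem 1. We may therefore assume that neither can be decreased while remaining positive and keeping $\binom{k+w}{k}>H$. Pascal's rule then gives $\binom{k+w}{k}\le2H$.

The nodes of the tree are the nonincreasing sequences of at most $k$ elements of $[w]$. The parent $\operatorname{par}(v)$ of a nonempty sequence $v$ is obtained by deleting its last element, and that element is the *color* of $v$. We number the nodes $0,1,\dots,h$ in lexicographic order, with each sequence placed before its extensions, and identify each node with its number. There are $h+1=\binom{k+w}{k}$ nodes, so
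$$H\le h<2H .$$

| Node | 0 | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|---|
| Sequence | () | (1) | (1,1) | (2) | (2,1) | (2,2) |
| Parent | – | 0 | 1 | 0 | 3 | 3 |
| Color | – | 1 | 1 | 2 | 1 | 2 |

*Table 1: The tree for $k=w=2$.*

We say that $v$ *covers* $x$ if $\operatorname{par}(v)<x<v$. Equivalently, $x$ lies in the subtree of a smaller sibling of $v$. The numbering has three immediate properties.

- **(T1)** If $v$ covers $x$, then $x$ has a smaller color than $v$, and $v$ is larger than every descendant of $x$.
- **(T2)** The nodes covering a node $x\neq0$ are its larger siblings and the nodes covering $\operatorname{par}(x)$.
- **(T3)** For $u<h$, node $u+1$ is a child of $u$ or covers $u$.

Each node $v\ge1$ has a bucket. We set $M_v=1$ if $v$ has color 1, and $M_v=k$ otherwise.

### 4.2. Operations on a bucket

A bucket is either closed and empty, or open. An open bucket $v$ holds commodities and has a weight vector $y_v$ and a threshold $\theta_v$.

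**Opening $v$ with a set $J$ of active commodities.** Let $y_v$ be a copy of $y_{v'}$, where $v'$ is the smallest open bucket of the same color with $v'>v$. If there is none, start from the all-ones vector. Put the commodities of $J$ in the bucket one at a time, routing each on a cheapest path for $y_v$ and charging $y_v$. Then record
$$\Phi_v=|y_v|,\qquad \theta_v=\frac{M_v\Phi_v}{\delta\,2^v}.$$

**Offering $j$ to $v$.** If $\pi_j(y_v)>\theta_v$, the bucket *rejects* $j$. Otherwise it *accepts* $j$. In that case $j$ enters the bucket, it is routed on a cheapest path, and $y_v$ is charged. The bucket is *full* once it has accepted $2^v$ offers since it was opened, and it is then closed at once.

**Departure.** A commodity that leaves is removed from its bucket. No weight is modified.

The next lemma shows that rejections are paid for mostly by departures.

**Lemma 5.** *Let $v$ be an open bucket.*

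*(a) The total weight $|y_v|$ is at most $2(1+M_v)$ times that of the vector from which $v$ started.*

*(b) Let $g_v$ be the number of commodities that $v$ has accepted since it was opened and that have since left. The number of active commodities that $v$ has rejected since it was opened is at most*
$$\delta\left(\frac{2^v}{M_v}+g_v\right)\le 2\delta\,2^v .$$

*Proof.* By Lemma 4(a) and (b), the opening increases $|y_v|$ by at most $\delta\Phi_v$, so it at most doubles the total weight. The acceptances then add at most $2^v\delta\theta_v=M_v\Phi_v$. This proves (a).

For (b), let $J^-$ and $J^+$ be the sets of active commodities rejected and accepted since the opening. These sets are disjoint, because prices only increase and an accepted commodity is not offered again while $v$ is open. At the current weights, Lemma 4 gives
$$\theta_v|J^-|+\sum_{j\in J^+}\pi_j(y_v)\ \le\ |y_v|\ \le\ \Phi_v+\delta\sum_{j\in J^+}\pi_j(y_v)+\delta\theta_vg_v .$$
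Hence $|J^-|\le\Phi_v/\theta_v+\delta g_v$, which is the claim. ∎

### 4.3. The algorithm

All buckets are initially closed. At each step we process the departures and then call Send$(j,0)$ for each arriving commodity $j$.

**Send$(j,u)$.** Go through the children $v$ of $u$ from the largest to the smallest. For each of them:

1. If $v$ is closed, open it with the empty set.
2. Offer $j$ to $v$.
3. If $v$ accepts, call Flush$(v)$ if $v$ is now full, and return *success*.

If no child accepts $j$, return *failure*.

**Flush$(v)$.**

1. Collect in a *batch* $J$ all commodities held by the buckets $\operatorname{par}(v)+1,\dots,v$, and close these buckets.
2. Call Send$(j,v)$ for each $j\in J$. A commodity is removed from $J$ as soon as it is accepted. Repeat until a whole pass over $J$ has no success.
3. Open $v$ with the commodities that remain in $J$.

The recursion descends the tree, and every pass but the last shrinks $J$, so all calls terminate. The call Send$(j,0)$ always succeeds, since by Lemma 5(b) bucket 1 rejects at most $4\delta<1$ active commodities.

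**Lemma 6.**

*(a) Throughout a call Send$(j,u)$, the buckets $1,\dots,u$ are closed.*

*(b) Suppose that $j$ is held by bucket $x$ or belongs to the batch of Flush$(x)$. Then every bucket covering $x$ is open and has rejected $j$ since it was last opened.*

*Proof.* Part (a) is trivial for $u=0$. Otherwise the call comes from Flush$(u)$, which runs inside a call Send$(\cdot,\operatorname{par}(u))$. The buckets up to $\operatorname{par}(u)$ are closed by induction, and step 1 of the flush closes the others up to $u$. Step 2 opens only proper descendants of $u$, which are larger than $u$.

For (b), we check that each event preserves the property.

- Suppose that $j$ is accepted by $x$. The larger siblings of $x$ have just rejected it. The nodes covering $\operatorname{par}(x)$ have rejected it too, because $j$ comes from the batch of $\operatorname{par}(x)$, unless $\operatorname{par}(x)=0$, which no node covers. We conclude by (T2).
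- Suppose that $j$ moves from bucket $x$ to the batch of Flush$(v)$, and let $v'$ cover $v$. By (T2), $\operatorname{par}(v')\le\operatorname{par}(v)<x\le v<v'$. So $v'$ already covered $x$.
- If $j$ moves from the batch of Flush$(x)$ to bucket $x$, the statement is unchanged.
- Suppose that Flush$(v)$ closes some buckets, all of them at most $v$. By (a), all buckets up to $v$ are then closed. So each commodity under consideration is held by a bucket larger than $v$, or lies in the batch of $v$ or of an ancestor of $v$. By (T1), its covering buckets are larger than $v$ and remain open. ∎

### 4.4. Proof of Theorem 1

**Congestion.** The vector $y_v$ is created or charged only during a call Send$(\cdot,\operatorname{par}(v))$. At such a time, Lemma 6(a) and (T1) show that all smaller buckets of the same color are closed. Moreover, whenever a bucket is closed, all smaller buckets are closed as well. The open buckets of one color therefore form a stack, with the smallest on top, and only the top vector is ever modified.

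It follows that the top vector has been charged with the current path of every commodity held in that color. By Lemma 5(a), its total weight is at most $m\prod_v2(1+M_v)$, where the product is over the buckets of that color. We apply Lemma 4(c) and sum over the colors. The congestion is at most
$$\frac1\delta\Big(w\log m+\sum_{v=1}^h\log\big(2(1+M_v)\big)\Big).$$

A bucket of color 1 contributes $2$ to the sum, and any other bucket contributes at most $1+k$. The buckets of color at least 2 are the nonempty sequences that avoid the element 1. Their number is less than
$$\binom{k+w-1}{k}=\frac{(h+1)\,w}{k+w}\le\frac{2Hw}{k+1}.$$
The sum is thus at most $4H+2Hw\le6Hw$, which gives the stated bound.

**Reroutings.** Let $X$ be the total number of accepted offers. Each call Flush$(v)$ follows $2^v$ acceptances by $v$, and each commodity leaves only once. Summing over all flushes, with $g_v$ taken just before the flush, we get
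$$\sum 2^v\le X,\qquad\sum g_v\le A. \tag{1}$$

We say that a commodity is *carried* when Flush$(v)$ collects it from a bucket other than $v$. Let $Y$ be the number of such events. As long as a commodity is not carried, its successive acceptances occur at increasing depths of the tree. Hence
$$X\le k(A+Y).$$

If $v$ has color 1, then $\operatorname{par}(v)=v-1$ and Flush$(v)$ carries nothing. Otherwise $M_v=k$, and Lemma 6(b) shows that $v$ has rejected every carried commodity. Lemma 5(b) and (1) give
$$Y\le\delta\,(X/k+A)\le\delta\,(2A+Y).$$
Therefore $Y\le2\delta A/(1-\delta)$ and $X\le kA(1+\delta)/(1-\delta)$.

Paths are also assigned in step 3 of Flush$(u)$. We claim that at most $4\delta\,2^u$ commodities remain at that point. If $u=h$, this holds because $K\le\delta2^H\le\delta2^h$. If $u<h$, bucket $u+1$ has rejected all of them since it was last opened. Indeed, by (T3), either $u+1$ is a child of $u$ and rejected them in the last pass, or it covers $u$ and Lemma 6(b) applies. Lemma 5(b) then proves the claim.

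By (1), the total number of path assignments is at most
$$(1+4\delta)X\le\frac{(1+4\delta)(1+\delta)}{1-\delta}\,kA\le(1+8\delta)\,kA=(1+\varepsilon)kA,$$
where the second inequality uses $\delta\le1/6$. This number is at least $A+R$, which proves the bound on $R$.

Finally, there are at most $X$ flushes, and step 2 of each makes at most $K(K+1)$ calls to Send. The number of shortest path computations is therefore polynomial. ∎

## 5. One time step versus the full horizon

Theorem 1 compares the reroutings with the number of commodities. We now compare them with those of the best solution for the whole horizon.

Let $R^*$ be the smallest number of reroutings in the linear relaxation of the path-sequence formulation with no overflow allowed. In this relaxation, each commodity chooses a probability distribution over the sequences of usable paths for its lifetime. The expected load vectors $a^*_{jt}$ must satisfy $\sum_ja^*_{jt}(e)\le1$ for all $e$ and $t$, and the objective is the expected number of reroutings. Every unsplittable solution within the capacities makes at least $R^*$ reroutings.

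**Theorem 7.** *Let $\varepsilon\in(0,1]$ and $L=\lceil\log_{3/2}(3K(m+1))\rceil$. There is a deterministic online algorithm which, on every feasible instance, has congestion at most $8L/\varepsilon$ and satisfies*
$$A+R\le(1+\varepsilon)(A+F+R^*).$$
*Here $F$ is the number of times the current path of an active commodity ceases to be usable. In particular, $F=0$ on steady instances.*

The term $F$ cannot be dropped in general. With one commodity and $m$ parallel arcs, an adversary can remove the arc in use $m-1$ times while $R^*=0$.

### 5.1. The algorithm

Each routed commodity has a *level* in $\{0,1,2,\dots\}$. Let $y^\ell$ be the all-ones vector charged with the paths of the currently routed commodities of level at most $\ell$. Unlike in Section 4, removing a commodity undoes its charge. Define
$$z^\ell=K\sum_{i\ge\ell}2^{-i}y^i,\qquad Z_\ell=|z^\ell|,\qquad Y_\ell=K2^{-\ell}|y^\ell| .$$
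Then $Z_\ell=Y_\ell+Z_{\ell+1}$, and $Z_\ell=2Y_\ell$ if no commodity has a level above $\ell$.

At each step, we remove the commodities that have left and those whose path is no longer usable. The latter join the arriving commodities in a queue. We then apply the first applicable rule below, until neither applies.

- **Eviction.** If $Z_\ell>3Y_\ell$ for some $\ell$, remove all commodities of level above $\ell$ and put them in the queue.
- **Placement.** If the queue is not empty, take a commodity $j$ from it. Give $j$ the lowest level $\ell$ with $\pi_j(z^\ell)\le1$, and route it on a cheapest path for $z^\ell$.

### 5.2. Proof of Theorem 7

**Congestion.** List the current commodities of level 0 in their order of placement, and build $y^0$ by charging them in that order. Each one meets weights no larger than those it met when it was placed. Its price was then at most 1, and $Ky^0\le z^0$, so it adds at most $\delta$ to $K|y^0|$. Thus $Y_0\le K(m+1)$ at all times.

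When the eviction rule does not apply, we have $Z_0\le3Y_0$ and $Z_{\ell+1}\le\frac23Z_\ell$ for all $\ell$. Hence $Z_L\le1$. This holds before each placement, so $\pi_j(z^L)\le1$ and no level exceeds $L$. It also holds at the end of each step, so $y^L_e\le2^L$ for every arc $e$. By Lemma 4(c), the congestion is at most $L/\delta$.

**Reroutings.** Consider any finite prefix of the execution, and let $X$ be its number of placements. A placement at level $\ell$ increases $Z_0$ by $\delta\pi_j(z^\ell)\le\delta$. For each removal of one or more commodities, call the decrease of the vector $z^0$ its *drop*. The drop bounds the decrease of every $z^\ell$ on every arc. Since $Z_0$ never falls below its initial value, the drops have total weight at most $\delta X$.

An eviction above level $\ell$ lowers $Z_\ell$ from more than $3Y_\ell$ to $2Y_\ell$. The value of $Z_\ell$ before the eviction is therefore at most three times the weight of its drop.

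Fix an optimal solution of the relaxation. Consider a *stay* of a commodity $j$ that begins with a placement at step $s$ and ends with an eviction above level $\ell$ at step $t$. Let $\mathcal E$ be the event that the random path-sequence of $j$ is constant on the steps $s,\dots,t$. Let $\bar a$ be the expectation of its load vector at step $s$ multiplied by the indicator of $\mathcal E$. Then $\bar a\le a^*_{j\tau}$ for all $s\le\tau\le t$.

Commodity $j$ received a level above $\ell$. So, just before its placement, every usable path cost more than 1 under $z^\ell$, and $\langle z^\ell,\bar a\rangle\ge\Pr[\mathcal E]$. With $z^\ell$ now taken just before the eviction, it follows that
$$1\ \le\ \big(1-\Pr[\mathcal E]\big)+\langle z^\ell,\bar a\rangle+\sum_{\text{drops }\Delta\text{ during the stay}}\langle\Delta,\bar a\rangle. \tag{2}$$

We sum (2) over all stays that end with an eviction.

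- The first terms sum to at most $R^*$, because each transition between consecutive steps belongs to at most one stay of a given commodity.
- The vectors $\bar a$ of commodities evicted together sum to at most 1 on each arc. Their second terms thus sum to at most $Z_\ell$. Over all evictions, this gives at most $3\delta X$.
- The stays in progress at a given drop belong to distinct commodities active at that step. Their vectors $\bar a$ also sum to at most 1 on each arc, so the third terms sum to at most $\delta X$.

Commodities are therefore evicted at most $R^*+4\delta X$ times in total. Hence $X\le A+F+R^*+4\delta X$, that is,
$$X\le\frac{A+F+R^*}{1-\varepsilon/2}\le(1+\varepsilon)(A+F+R^*).$$
Each eviction removes at least one commodity, so this bound also shows that every step terminates. Since $A+R\le X$, the theorem follows. ∎

*Remark.* The proofs of Theorems 1 and 7 use only the fact that a commodity chooses among vectors of $[0,1]^m$ and that a cheapest one can be found. Both theorems thus apply to restricted path sets, to load balancing on unrelated machines, and to vector scheduling.

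## 6. Conclusion

On steady instances, the trade-off between path changes and congestion is governed by the comparison of $\binom{k+w}{k}$ with $\log n$. This determines the exponent of the optimal congestion for every fixed non-integer rerouting budget. It also shows that logarithmic congestion needs far fewer reroutings on average than the bound of Awerbuch et al. (2001). Once logarithmic congestion is accepted, a one-step method essentially matches the path changes of the best full-horizon solution that respects the capacities.

Several questions remain. The conditions of Theorems 1 and 2 differ by a factor of order $\log\log n$, and we have not determined the exponent when $r$ is exactly a positive integer. On fixed graphs, the number of reroutings needed for congestion $O(\log n)$ lies between $\Omega(\log\log n)$ and $\log^\gamma n$. It would also be useful to bound the reroutings of each individual commodity, and to treat the cumulated overflow objective of Lamothe et al. (2023).

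## Appendix A. Proof of the lower bound

We first prove Theorem 2 for a *set instance*. In such an instance, each commodity arrives with a list of *options*, and each option is a set of resources. The load of a resource is the number of active commodities whose current option contains it. A rerouting is a change of option. We then turn the set instance into a graph.

### A.1. The set instance

*Outline.* Each commodity has $k$ parts. A part must either occupy a buffer, which later becomes crowded, or guess a symbol that has not yet been revealed. Wrong guesses accumulate on a single resource. Correcting the choice takes a rerouting within a certain time window, and the $k$ windows of a commodity are disjoint.

*Time scales.* Let $D\ge2$ be an integer, to be chosen later. Set
$$q=\lceil2/\varepsilon\rceil,\qquad h=\binom{k+w}{k},\qquad N_0=1,\qquad L_{s+1}=DN_s,\qquad N_{s+1}=wD\,L_{s+1}.$$
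Each term of the sequence $N_0,L_1,N_1,L_2,\dots$ divides the next. The horizon has $T=N_{2h}=(wD^2)^{2h}$ steps. We write $\lceil t\rceil_N$ for the smallest multiple of $N$ that is at least $t$.

*Commodities.* There is one commodity $(t,g,\ell)$ for each $t\in[T]$, $g\in[w]$ and $\ell\in\{h,\dots,2h-1\}$. It is active from step $t$ to step $\lceil t\rceil_{L_\ell}$ inclusive. Thus $A=Twh$. The scales of this commodity are
$$s_i=\ell-\binom{i+g}{i}\qquad(0\le i\le k).$$
They satisfy $\ell-1=s_0>s_1>\dots>s_k\ge0$.

*Cubes.* A *column of scale $s$* is a maximal set of steps $t$ that have the same $\lceil t\rceil_{L_{s+1}}$ and the same residue modulo $N_s$. It consists of $D$ steps spaced $N_s$ apart, which receive the *ranks* $1,\dots,D$ in increasing order. For each $i\in[k]$, each $s\in\{0,\dots,2h-1\}$ and each column of scale $s$, we create a *cube* of new resources indexed by $[q]^D$. Each cube has its own *secret* $\sigma\in[q]^D$, drawn uniformly and independently.

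*Options.* For $i\in[k]$, part $i$ of commodity $(t,g,\ell)$ has the following $q+1$ choices.

- It may take its *buffer*, a single resource indexed by $(i,\,g,\,\ell,\,t\bmod L_{s_{i-1}})$.
- It may use the cube associated with $i$, $s_i$ and the column containing $t$. Let $\rho$ be the rank of $t$ in that column and let $\sigma$ be the secret of the cube. The part picks a *guess* $b\in[q]$ and takes the resources
$$S_b=\{x\in[q]^D:\ x_1=\sigma_1,\ \dots,\ x_{\rho-1}=\sigma_{\rho-1},\ x_\rho\ne b\}.$$

An option consists of one choice for each part, and contains the union of the chosen resources. Note that $S_b$ contains the resource $\sigma$ unless the guess is *correct*, meaning that $b=\sigma_\rho$.

**Lemma 8.** *For every value of the secrets, there is a solution in which all loads are at most one.*

*Proof.* Let part $i$ of $(t,g,\ell)$ use its buffer up to step $\lceil t\rceil_{L_{s_{i-1}}}$ inclusive, and the correct guess afterwards.

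Suppose that two parts use the same buffer at step $\tau$. They have the same $i$, $g$ and $\ell$. Put $L=L_{s_{i-1}}$. Their arrival times agree modulo $L$, and both satisfy $\lceil t\rceil_L=\lceil\tau\rceil_L$. So the two parts are identical.

Now fix a cube with indices $i$ and $s$. A correct guess at rank $\rho$ takes the resources that first differ from $\sigma$ in position $\rho$. Parts with different arrival times thus use disjoint resources of the cube.

It remains to consider the parts with a common arrival time $t$. Put $\ell_g=s+\binom{i+g}{i}$ for $0\le g\le w$. For each $g\in[w]$, only the commodity $(t,g,\ell_g)$, if it exists, can use the cube. By Pascal's rule, its scale $s_{i-1}$ equals
$$s+\binom{i+g}{i}-\binom{i+g-1}{i-1}=\ell_{g-1}.$$
It therefore uses the cube exactly at the steps $\tau$ with $\lceil t\rceil_{L_{\ell_{g-1}}}<\tau\le\lceil t\rceil_{L_{\ell_g}}$. These intervals are disjoint for different values of $g$. ∎

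**Lemma 9.** *Consider a randomized online algorithm for the set instance with $\mathbb E[R]\le(1-\varepsilon)kA$. Suppose that, at every step, every resource selected as a function of the secrets has expected load at most $C$. Then $C\ge\varepsilon wD/6$.*

*Proof.* Fix part $i$ of commodity $(t,g,\ell)$, and let
$$\tau_0=\lceil t\rceil_{N_{s_i}}\ \le\ \tau_1=\lceil t\rceil_{L_{s_i+1}}\ \le\ \tau_2=\lceil t\rceil_{N_{s_{i-1}}} .$$
The commodity is active at these three steps, since $s_{i-1}\le\ell-1$. We call $(\tau_0,\tau_2]$ the *window* of the part.

The symbol $\sigma_\rho$ affects only the options of commodities that arrive at step $t+N_{s_i}>\tau_0$ or later. It is thus independent of the choice made at step $\tau_0$. So, with probability at least $1-1/q\ge1-\varepsilon/2$, this choice is the buffer or a wrong guess. In that case at least one of the following events occurs:

1. the commodity is rerouted at a step of the window;
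2. the part uses its buffer at step $\tau_2$;
3. the part uses the resource $\sigma$ of its cube at step $\tau_1$.

We bound the expected number of events of each kind over the $kA$ parts.

The windows of a commodity are disjoint, so the first kind contributes at most $\mathbb E[R]$.

For the second kind, group the parts by their buffer and their value of $\tau_2$. Each group has exactly $N_{s_{i-1}}/L_{s_{i-1}}=wD$ parts, and all its events load the same resource at the same step. The contribution is at most $C\,kA/(wD)$.

For the third kind, group the parts by cube. The parts of one cube have the same $\tau_1$, so each cube contributes at most $C$. There are $2hkT/D=2kA/(wD)$ cubes.

Altogether,
$$(1-\varepsilon/2)\,kA\ \le\ (1-\varepsilon)\,kA+\frac{3C\,kA}{wD},$$
which gives the claim. ∎

### A.2. From options to paths

We must represent options by paths without creating paths that combine pieces of different options.

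*The graph.* Number the resources $1,\dots,M$. Number the options of all commodities $1,\dots,U$, in a way that does not depend on the secrets and gives different commodities different numbers. Let
$$Q=MU^2+1,\qquad\Gamma=(\mathbb Z/Q\mathbb Z)^2,\qquad \Delta_u=(u,u^2).$$
Create a node $(e,\lambda)$ for each $0\le e\le M$ and $\lambda\in\Gamma$. For each resource $e\in[M]$ and each $\lambda\in\Gamma$, create a new node $(e-1,\lambda)'$ and a *bottleneck arc* of $e$ from $(e-1,\lambda)$ to $(e-1,\lambda)'$.

For each option $u$, resource $e$ and label $\lambda$, add one arc with head $(e,\lambda+\Delta_u)$. Its tail is $(e-1,\lambda)'$ if option $u$ contains $e$, and $(e-1,\lambda)$ otherwise.

Each commodity $j$ is replaced by $|\Gamma|$ copies with the same lifetime. Copy $\lambda$ has origin $(0,\lambda)$ and a destination node of its own. This destination receives an arc from $(M,\lambda+M\Delta_u)$ for each option $u$ of $j$. All demands and capacities equal one, and the graph is acyclic.

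We use two versions of this construction.

- **Dynamic graph.** The bottleneck arcs are always available. The arcs of an option become available when its commodity arrives, and remain so. The set $E$ contains both possible arcs for each triple $(u,e,\lambda)$. Here $U=A(q+1)^k$.
- **Fixed graph.** A commodity has at most $q^{kD}$ possible lists of options, depending on the secrets. We give each possible list its own option numbers and destinations, and make all arcs available from the start. The arriving copies use the destinations of the actual list. Here $U\le A(q+1)^kq^{kD}$.

**Lemma 10.** *In both versions, an active copy $\lambda$ of $j$ has exactly one path for each option $u$ of $j$, and no other path. This path uses a bottleneck arc of $e$ if and only if option $u$ contains $e$. In that case it uses the one leaving $(e-1,\lambda+(e-1)\Delta_u)$.*

*Proof.* A path of this copy crosses the $M$ layers by arcs of some options $u_1,\dots,u_M$. It then enters its destination by an arc of an option $u$ of $j$. Thus $\sum_e\Delta_{u_e}\equiv M\Delta_u\pmod Q$.

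The coordinates of both sides are positive integers smaller than $Q$, so equality holds over the integers. This gives $\sum_eu_e=Mu$ and $\sum_eu_e^2=Mu^2$, and hence $\sum_e(u_e-u)^2=0$. So the path follows the arcs of option $u$ throughout. Conversely, these arcs form a path with the stated properties. ∎

By Lemma 10, the graph instance is steady. It is also feasible, even with unsplittable flows. Indeed, let all copies of a commodity follow the option given by Lemma 8. For each resource of this option, they use each of its bottleneck arcs exactly once. Every arc other than a bottleneck lies on a path of at most one copy.

### A.3. Proof of Theorem 2

*Reduction to the set instance.* Consider an online algorithm for the graph instance with expected congestion $C$ and at most $(1-\varepsilon)k$ expected reroutings per commodity. Draw $\lambda\in\Gamma$ uniformly, independently of everything else. Let each commodity of the set instance use the option followed by its copy $\lambda$.

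The graph instance up to step $t$ is determined by the set instance up to step $t$, so this defines an online algorithm for the set instance. It makes at most $(1-\varepsilon)kA$ reroutings in expectation.

Now fix the secrets and the random choices of the graph algorithm. By Lemma 10, the load of a resource $e$, averaged over $\lambda$, equals the average load of the $|\Gamma|$ bottleneck arcs of $e$. It is therefore at most the congestion of the graph algorithm. The hypothesis of Lemma 9 holds, and
$$C\ge\varepsilon wD/6. \tag{3}$$

*Choice of $D$.* We have $k,w<h$, $T=(wD^2)^{2h}$ and $M\le kwhT+2khTq^D$. The size of the graph instance is polynomial in $M$ and $U$. So there is a constant $c_1\ge1$, depending only on $\varepsilon$, such that the logarithm of the size is at most
$$c_1\big(h\log(wD)+\kappa D\big),$$
where $\kappa=1$ for the dynamic graph and $\kappa=k$ for the fixed graph.

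Set
$$c=\frac{\varepsilon}{24c_1},\qquad D=\left\lfloor\frac{\log n}{2c_1\kappa}\right\rfloor,$$
and assume that $h\le c\log n/\log\log n$. Since $\kappa<h$, for large $n$ we have $D\ge2$ and $D\ge\log n/(4c_1\kappa)$. Since $w,D\le\log n$, the logarithm of the size is at most $2c_1c\log n+\frac12\log n\le\log n$. Finally, (3) gives
$$C\ \ge\ c\,\frac{w}{\kappa}\,\log n ,$$
which is the bound of Theorem 2 in both cases. ∎
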